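# A Stochastic Momentum Method with Nearly Linear Convergence for Subanalytic Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods for nonconvex and nonsmooth finite sums are usually analyzed through the Kurdyka–Łojasiewicz (KL) inequality. That analysis gives linear convergence when the KL exponent is at most $1/2$, and only a polynomial rate otherwise. We show that the polynomial regime can be avoided for level-bounded subanalytic problems with linear constraints, whatever their exponent. Our method combines SVRG steps with a momentum step of increasing order and stores a constant number of vectors. Almost surely it comes within distance $\varepsilon$ of an exact KKT point after $O(\log^2(1/\varepsilon))$ component evaluations. Replacing the later SVRG steps by secant steps lowers this to $O(\log\log(1/\varepsilon))$, which gives R-linear convergence for every exponent. Neither method needs convexity, a growth condition, isolated solutions or knowledge of the exponent. We also prove that the KL inequality alone cannot yield such results: for every exponent above $1/2$, every algorithm is polynomially slow on some KL function of two variables.

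## I. Introduction

Many learning problems with a structured regularizer have the form

$$\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}} f(x)+g(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^n f_i ,\tag{1}$$

where the $f_i$ are smooth and $g$ has a computable proximal map. Both $f$ and $g$ may be nonconvex. A standard instance is the graph-guided fused lasso with sigmoid loss. There $g$ is a multiple of $\|y\|_1$, the constraint is $y=Ax$, and $A=[G;I]$ encodes a graph.

Zeng, Wang, Bai and Shen [1] study (1) with convex $g$. They ask whether momentum accelerates stochastic ADMM when $f$ is nonconvex, and whether the convergence is R-linear. Their rate theorem for ASVRG-ADMM depends on a KL exponent $\theta$. The stated rate is linear for $\theta\le1/2$ and $T^{-(1-\theta)/(2\theta-1)}$ for $\theta>1/2$, the same as without momentum. This paper concerns the second case.

### A. Related work

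ASVRG-ADMM combines SVRG-ADMM [2] with Katyusha momentum [3]. Its case distinction in $\theta$ goes back to Attouch and Bolte [4], and it rests on the Łojasiewicz inequality for subanalytic functions [5]. Recent analyses of stochastic methods under the KL property include [6], [7].

Faster rates for $\theta>1/2$ are known under additional structure.

- For convex problems, restarted Nesterov momentum doubles the power of $T$ [8], [9].
- Cubic regularization is linear or better for $\theta\le2/3$ [10]. Tensor methods move this threshold further, but need more derivatives and harder subproblems.
- Davis, Drusvyatskiy and Jiang [11] obtain the local complexity $O(\log^2(1/\varepsilon))$ with adaptive gradient steps. They assume a smooth function with fourth-order growth whose Hessian has constant rank on the solution set. This is the closest first-order result.

Davis and Jiang [12] obtain nearly linear convergence for nonsmooth functions under quadratic growth and further regularity. Such conditions hold after a generic linear perturbation of a semialgebraic problem [13], but the perturbation changes the solution.

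Two questions remain.

- **Q1.** Can SVRG steps and momentum converge faster than every power of $T$ on the unperturbed problem (1), for every exponent?
- **Q2.** Is R-linear convergence attainable for every exponent, and is the KL property enough for it?

**Table I.** Cost of reaching distance $\varepsilon$ when $\theta>1/2$. Constants depend on the instance.

| Method | Problem class | Cost |
|---|---|---|
| Descent methods [4], ASVRG-ADMM [1] | KL | $\varepsilon^{-(2\theta-1)/(1-\theta)}$ |
| Restarted momentum [8], [9] | convex, KL | $\varepsilon^{-(2\theta-1)/(2-2\theta)}$ |
| Adaptive gradient steps [11] | smooth, quartic growth, constant rank | $\log^2(1/\varepsilon)$ |
| **HM-SVRG** (Theorem 1) | subanalytic, any $\theta$ | $\log^2(1/\varepsilon)$ |
| **Secant variant** (Theorem 2) | subanalytic, any $\theta$ | $\log\log(1/\varepsilon)$ |
| **Any algorithm** (Theorem 3) | KL only | at least a power of $1/\varepsilon$ |

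Several ideas used here come from elsewhere.

- A random anchor makes a homotopy path regular, as in Chow, Mallet-Paret and Yorke [14].
- Extrapolation along penalty and regularization paths is classical [15], [16].
- Extrapolating in a root of the path parameter is the power-series endgame of Morgan, Sommese and Wampler [17] for singular analytic equations. See [18] for central paths. Our secant variant adapts this endgame to nonsmooth minimization.
- The lower bound uses a hidden valley in the manner of Vavasis [19].

### B. Contributions

- **(C1)** We propose high-order momentum SVRG (HM-SVRG) and prove that it converges almost surely to a KKT point at the rate $\exp(-c\sqrt T)$. This answers Q1. For finite convex $g$, no range condition on $A$ and $B$ is needed.
- **(C2)** A variant with secant steps converges R-superlinearly on the same class. It uses the same oracles but also solves linear systems. This answers the first half of Q2.
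- **(C3)** We prove that no algorithm converges faster than polynomially on all KL functions with a given exponent $\theta>1/2$, even in the plane. This answers the second half of Q2 in the negative.

**Synopsis:** Section II states the assumptions and Section III develops the method. Section IV contains the main results, and Section V gives examples. The proofs are in the appendices.

**Notation:** We write $w=(x,y)\in\mathbb R^d$, $u=(w,\lambda)$, $K=[A\ B]$ and $F=f+g$. We regard $f$ and $g$ as functions of $w$ when convenient. The set of minimizers of $g+\|\cdot-z\|^2/(2\eta)$ is $\operatorname{prox}_{\eta g}(z)$, and the algorithms use an arbitrary fixed Borel selection from it. Cost means the number of evaluations of a pair $(f_i,\nabla f_i)$. The numbers of proximal maps and of products with $K,K^\top$ are of no larger order.

## II. Preliminaries

### A. Basic Assumptions and Definitions

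**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The function $g$ is proper, lower semicontinuous and bounded below. The function $F+\frac12\|K\cdot-c\|^2$ has bounded sublevel sets. A feasible point $w^0$ with $F(w^0)<\infty$ is given.

**Assumption 3.** The restrictions of $f$ and $g$ to every closed ball are globally subanalytic.

**Assumption 4.** Either (a) $g$ is convex and finite-valued, or (b) $\operatorname{Im}B\cup\{c\}\subseteq\operatorname{Im}A$.

Assumption 3 holds for semialgebraic functions, real-analytic functions and their sums. Assumption 4 ensures that multipliers exist. Case (b) is the range condition of [1].

**Definition 1.** A triple $u=(x,y,\lambda)$ is a *KKT point* if $A^\top\lambda=\nabla f(x)$, $Ax+By=c$, and $B^\top\lambda$ is a Fréchet subgradient of $g$ at $y$. For $r\ge1$, the residual of $u$ is

$$\operatorname{Res}_r(u)=\|\nabla f(x)-A^\top\lambda\|+\|Kw-c\|+\|y-\operatorname{prox}_{g/r}(y+B^\top\lambda/r)\|.$$

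**Definition 2.** A function $\varphi$ has *KL exponent* $\theta$ at $\bar w$ if $\operatorname{dist}(0,\partial\varphi(w))\ge c_0(\varphi(w)-\varphi(\bar w))^\theta$ for some $c_0>0$, whenever $w$ is near $\bar w$ and $\varphi(w)-\varphi(\bar w)$ is small and positive.

### B. Facts on Subanalytic Sets

Below, *definable* means globally subanalytic. We use the following standard facts [20], [21].

- **(F1)** Sets described by first-order formulas in definable sets are definable. Discrete definable sets are finite.
- **(F2)** A definable subset of $\mathbb R^d$ is Lebesgue null exactly when its dimension is below $d$. Closures and definable images do not increase dimension. A definable map on an open subset of $\mathbb R^d$ is $C^2$ outside a closed definable null set.
- **(F3)** A definable subset of $(0,\tau_0)\times\mathbb R^d$ with finite fibers is, over some $(0,\tau_*)$, a finite union of graphs of continuous definable functions.
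- **(F4)** (Puiseux) A bounded definable function of $\tau>0$ equals $U(\tau^{1/p})$ for small $\tau$, where $p$ is a positive integer and $U$ is analytic at $0$. In particular, a positive definable function exceeds some power of $\tau$ for small $\tau$.

## III. Development of HM-SVRG

The method solves nearby problems that have KL exponent $1/2$, and momentum carries their solutions to a solution of (1).

### A. The Anchored Problems

Draw an anchor $a$ uniformly from the unit ball around $w^0$. For $\tau\in(0,1]$ define

$$h_\tau(w)=f(x)+\frac1{2\tau}\|Kw-c\|^2+\frac\tau2\|w-a\|^2,\qquad \Phi_\tau=h_\tau+g,$$

$$\lambda_\tau(w)=-\frac{Kw-c}{\tau},\qquad \ell_\tau=L+1+\frac{\|K\|^2}{\tau},\qquad \eta_\tau=\frac1{8\ell_\tau}.$$

The gradient $\nabla h_\tau$ is $\ell_\tau$-Lipschitz. Unlike ADMM, the method has no multiplier iteration. It obtains the multiplier by extrapolating $\lambda_\tau$.

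### B. The Search Step

Let $\mathcal T_\tau(z)$ be a minimizer in the forward–backward envelope [22]

$$E_\tau(z)=\min_w\Big\{h_\tau(z)+\langle\nabla h_\tau(z),w-z\rangle+\frac{\|w-z\|^2}{4\eta_\tau}+g(w)\Big\}.$$

This is a proximal gradient step of size $2\eta_\tau$, and

$$\Phi_\tau(\mathcal T_\tau(z))\le E_\tau(z)\le\Phi_\tau(z).\tag2$$

Fix any $\sigma>0$. A *search step* draws $\xi$ uniformly from the ball of radius $\sigma$. It then replaces $w$ by whichever of $\mathcal T_\tau(w)$ and $\mathcal T_\tau(w+\xi)$ has the smaller value of $\Phi_\tau$.

### C. The Variance-Reduced Update

We use proximal SVRG [23] with epoch length $m=\lceil n^{1/3}\rceil$. Each epoch takes its starting point as the snapshot $\tilde w$. An *SVRG step* is

$$z_{t+1}=w_t-\eta_\tau v_t,\qquad w_{t+1}\in\operatorname{prox}_{\eta_\tau g}(z_{t+1}).$$

Here $v_t$ is $\nabla h_\tau(w_t)$ with $\nabla f(x_t)$ replaced by

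$$\nabla f(\tilde x)+\frac1{m^2}\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(\tilde x)\big),$$

and $I_t$ consists of $m^2$ independent uniform indices.

### D. The Momentum Update

Given a scale $\delta\le1/16$ and integers $p,k\ge1$, put

$$\mu_i=\delta\Big(1-\frac i{2k}\Big),\qquad \tau_i=\mu_i^p,\qquad i=0,\dots,k.\tag3$$

Let $w^{(i)}$ be an approximate local minimizer of $\Phi_{\tau_i}$, and let $u^{(i)}=(w^{(i)},\lambda_{\tau_i}(w^{(i)}))$. With the backward difference $\mathsf Du^{(i)}=u^{(i)}-u^{(i-1)}$, the momentum step of order $k$ is

$$\hat u=\sum_{j=0}^k\binom{k+j-1}{j}\mathsf D^ju^{(k)}=u^{(k)}+k\,(u^{(k)}-u^{(k-1)})+\cdots.\tag4$$

By Newton's backward formula, $\hat u=\pi(0)$, where $\pi$ is the polynomial of degree at most $k$ with $\pi(\mu_i)=u^{(i)}$. The weights of the $u^{(i)}$ in (4) depend only on $k$, so $\hat u$ can be accumulated in one vector.

A suitable $p$ is not known in advance. The algorithm therefore runs trials, in which every value of $p$ occurs infinitely often, and abandons a trial when a test fails.

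> **Algorithm 1: HM-SVRG for solving (1)**
>
> **Input:** $w^0$, $L$, $\sigma$. Draw the anchor $a$.
>
> **For** trials $r=1,2,\dots$:
>
> 1. Let $p$ be the largest integer such that $2^{p-1}$ divides $r$. Set $\delta=1/16$ and $k=r$.
> 2. From $w^0$, take $r$ search steps with $\tau=\delta^p$. Call the result $w^{(-1)}$.
> 3. Repeat the following *stage*.
>    - For $i=0,\dots,k$, obtain $w^{(i)}$ by $60k(m+r)$ SVRG steps on $\Phi_{\tau_i}$, started at $w^{(i-1)}$.
>    - Compute $\hat u$ by (4).
>    - End the trial if $\operatorname{Res}_r(\hat u)>2^{1-k}$, or if $\hat u$ is farther than $2^{1-k}$ from the previous report of this trial, when there is one.
>    - Otherwise **report** $\hat u$, set $w^{(-1)}\leftarrow w^{(0)}$, and double $k$.

**Remark 1.** The rule of [1] is $x=\vartheta z+(1-\vartheta)\tilde x$, with momentum weight $\vartheta$. When the snapshot changes from $\tilde x^s$ to $\tilde x^{s+1}$ and $z$ is kept, this point moves to $\tilde x^{s+1}+(1-\vartheta)(\tilde x^{s+1}-\tilde x^s)$. It therefore extrapolates the first difference of the snapshots. Rule (4) uses all differences up to order $k$.

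### E. The Secant Variant

Write $P_\tau=\operatorname{prox}_{\eta_\tau g}$ and define the normal map [24]

$$N_\tau(z)=\nabla h_\tau(P_\tau z)+(z-P_\tau z)/\eta_\tau .$$

A *secant step* (Steffensen's method) sets $s=\|N_\tau(z)\|$ and forms the matrix $J$ with columns $(N_\tau(z+s\mathbf e_l)-N_\tau(z))/s$, $l=1,\dots,d$. It then replaces $z$ by $z-J^{-1}N_\tau(z)$. It does nothing if $s=0$ or $J$ is singular.

The variant runs the first stage of each trial unchanged. Each later stage keeps $k=r$, replaces $\delta$ by $\delta^2$, and treats each new node (3) as follows.

1. Let $w$ be the primal part of $\pi(\mu_i)$, where $\pi$ is the polynomial of the previous stage.
2. Take six secant steps from $z=w-\eta_{\tau_i}\nabla h_{\tau_i}(w)$, and set $w^{(i)}=P_{\tau_i}z$.

The stage then computes (4) and applies both tests with the new $\delta$ as threshold.

## IV. Convergence Analysis

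The analysis has three parts.

- The points approached by the search step lie on finitely many curves, which are analytic in a root of $\tau$.
- A potential function shows that SVRG follows one curve at a linear rate.
- The momentum step recovers the endpoint of that curve with exponentially small error.

Call $w$ *$\tau$-stable* if $\Phi_\tau(w)\le F(w^0)+\frac12$ and $E_\tau(z)\ge\Phi_\tau(w)$ whenever $\|z-w\|<\sigma$. By (2), such a point minimizes $\Phi_\tau$ on this ball. Assumptions 1–4 are in force until Theorem 3.

**Lemma 1 (Stable paths).** For almost every $a$, there are $\tau_*\in(0,1)$, $\alpha>0$, an integer $p_*\ge1$ and finitely many curves $w_j$ such that, for $\tau<\tau_*$, the $\tau$-stable points are exactly the $w_j(\tau)$. Each curve has the following properties.

(i) $(w_j(\tau),\lambda_\tau(w_j(\tau)))=U_j(\tau^{1/p_*})$, where $U_j$ is holomorphic on $\{|\zeta|<\tau_*^{1/p_*}\}$.

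(ii) There are $C$ and $r_0$ such that $\operatorname{Res}_r(u)\le C\|u-U_j(0)\|$ for all $u$ and all $r\ge r_0$.

(iii) Put $\nu=\tau^\alpha$, $\bar w=w_j(\tau)$ and $\bar z=\bar w-\eta_\tau\nabla h_\tau(\bar w)$. Then $N_\tau(\bar z)=0$. On the ball $\|z-\bar z\|\le\nu$, the map $P_\tau$ is single-valued, $N_\tau$ is $C^2$, and

$$\|P_\tau z-\bar w\|\le4\|z-\bar z\|,\qquad \|DN_\tau\|,\ \|(DN_\tau)^{-1}\|,\ \|D^2N_\tau\|\le1/\nu,\tag5$$

$$\|N_\tau(z)\|^2\ge\nu\,\big(\Phi_\tau(P_\tau z)-\Phi_\tau(\bar w)\big).\tag6$$

Moreover,

$$\Phi_\tau(w)-\Phi_\tau(\bar w)\ge\nu\|w-\bar w\|^2\qquad\text{for }\|w-\bar w\|\le\nu.\tag7$$

*Proof.* See Appendix A.

In the next two lemmas, $a$ is such an anchor and $\tau<\tau_*$.

**Lemma 2 (Search).** Let $w^s$ be the result of $s$ search steps from $w^0$. Almost surely,

$$\min_j\big\{\|w^s-w_j(\tau)\|+|\Phi_\tau(w^s)-\Phi_\tau(w_j(\tau))|\big\}\to0 .$$

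*Proof.* See Appendix B.

**Lemma 3 (Local rate of SVRG).** In the notation of Lemma 1(iii), put $G=\Phi_\tau-\Phi_\tau(\bar w)$. Suppose $r\ge41\ell_\tau/\nu$ and $\|w_0-\bar w\|\le\nu/8$. With probability at least $1-64G(w_0)/\nu^3$, the result $w$ of $60k(m+r)$ SVRG steps from $w_0$ satisfies

$$G(w)\le e^{-12k},\qquad\|w-\bar w\|\le e^{-6k}.$$

*Proof.* See Appendix C.

**Lemma 4 (Accuracy of momentum).** Let $V$ be holomorphic on a neighborhood of $\{|\mu|\le1/2\}$. There is $k_0$ such that, for all $k\ge k_0$ and $\delta\le1/16$,

$$\max_i\|u^{(i)}-V(\mu_i)\|\le\delta^{2k}\quad\Longrightarrow\quad\max_{0\le\mu\le\delta/2}\|\pi(\mu)-V(\mu)\|\le\delta^{k/2}.$$

*Proof.* See Appendix D.

When the reports converge to a point $u^*$, let $T(\varepsilon)$ be the cost after which the latest report always lies within $\varepsilon$ of $u^*$.

**Theorem 1 (Nearly linear convergence).** Under Assumptions 1–4, almost surely some trial $r_*$ of Algorithm 1 never ends, and the reports converge to a KKT point $u^*$ of (1). With an absolute constant $C$,

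$$\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\log^2(1/\varepsilon)}\le C\,(n+r_*n^{2/3}).$$

For almost every $a$, we have $\mathbb P(r_*>r\mid a)\to0$ as $r\to\infty$, uniformly over $n$ and over all decompositions of $f$ that satisfy Assumption 1 with the same $L$.

*Proof.* See Appendix E.

**Theorem 2 (Superlinear convergence).** Under Assumptions 1–4, almost surely some trial $r_*$ of the secant variant never ends, and the reports converge to a KKT point. With an absolute constant $C$,

$$\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\log\log(1/\varepsilon)}\le C\,r_*nd .$$

In particular, for every $\rho\in(0,1)$, the error at cost $T$ is at most $\rho^T$ for all large $T$.

*Proof.* See Appendix F.

**Theorem 3 (The KL property is not enough).** For each $\theta\in(1/2,1)$ there is $C_\theta$ with the following property. Consider any randomized algorithm that queries values and gradients at points $q_1,q_2,\ldots\in\mathbb R^2$. There is a coercive $f$ with Lipschitz gradient, a single stationary point $q^*$, and KL exponent $\theta$ at $q^*$, such that almost surely

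$$\|q_T-q^*\|\ge T^{-C_\theta}\qquad\text{for all large }T.$$

*Proof.* See Appendix G.

**Remark 2.** Reports can be counted as queries. With $n=1$, $g=0$ and the constraint $x=y$, the function in Theorem 3 satisfies Assumptions 1, 2 and 4. Hence Assumption 3 cannot be replaced by the KL property.

**Remark 3.** Theorems 1 and 2 are asymptotic statements about a fixed problem, in exact arithmetic. We give no explicit bound on $r_*$ or on the cost of the abandoned trials, and both may be very large.

## V. Examples

No numerical experiments are reported. The following examples show the mechanism and its scope.

### A. A Degenerate Minimizer

Take $f(x)=x^4$ and $a=1$, with no regularizer or constraint. Here $\theta=3/4$, and gradient descent with a small constant step approaches $0$ like $T^{-1/2}$.

The anchored minimizer solves $4x^3=\tau(1-x)$. With $\tau=\mu^3$ and $\zeta=4^{-1/3}\mu$, it equals

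$$x=\zeta-\tfrac13\zeta^2+\tfrac1{81}\zeta^4+\cdots,$$

which is holomorphic for $|\mu|<3$. By Lemma 4, the step (4) has error at most $4^{-k}$ for large $k$. All the problems solved have $\mu\in[1/32,1/16]$, so their conditioning stays fixed as the accuracy grows.

### B. Problems Covered

The fused lasso of Section I satisfies Assumptions 1–4. Its loss is analytic and bounded, its regularizer is finite, convex and semialgebraic, and $A=[G;I]$ is injective. The range condition fails for this tall matrix, but case (a) applies.

Case (b) with $x=y$ covers level-bounded analytic or semialgebraic losses satisfying Assumption 1, combined with $\ell_0$, SCAD or MCP penalties, or with rank, orthogonality or semidefinite constraints.

## VI. Conclusion and Future Work

For subanalytic problems, a KL exponent above $1/2$ does not force a polynomial rate. SVRG with high-order momentum converges nearly linearly, and secant steps make the convergence superlinear. For general KL functions, polynomial rates are unavoidable.

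We do not know whether the cost $O(\log(1/\varepsilon))$ is possible with SVRG steps and momentum alone. Other open directions are explicit bounds on $r_*$ for structured models, and o-minimal structures in which (F4) fails.

## Appendix A. Proof of Lemma 1

We first record two properties of the proximal map.

**Lemma 5.** (i) Suppose $g(w)\ge g(\bar w)+\langle s,w-\bar w\rangle-\|w-\bar w\|^2/(4\eta)$ for all $w$. Then every $w^+\in\operatorname{prox}_{\eta g}(z)$ satisfies $\|w^+-\bar w\|\le4\|z-\bar w-\eta s\|$.

(ii) If $u_k\to u$ and $\operatorname{Res}_r(u_k)\to0$ for a fixed $r$, then $u$ is a KKT point.

*Proof.* (i) Put $\Delta=w^+-\bar w$. Comparing the proximal objective at $w^+$ and $\bar w$ gives

$$g(w^+)-g(\bar w)+\frac{\|\Delta\|^2}{2\eta}\le\frac{\langle\Delta,z-\bar w\rangle}\eta.$$

The hypothesis then yields $\|\Delta\|^2/4\le\langle\Delta,z-\bar w-\eta s\rangle$.

(ii) By lower semicontinuity, the set-valued proximal map has a closed graph. Hence $y\in\operatorname{prox}_{g/r}(y+B^\top\lambda/r)$, so $B^\top\lambda$ is a Fréchet subgradient at $y$. The other two conditions follow by continuity. ∎

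**Step 1: definability.** The compact set

$$W=\{w: F(w)+\tfrac12\|Kw-c\|^2\le F(w^0)+\tfrac12\}$$

contains every $w$ with $\Phi_\tau(w)\le F(w^0)+\frac12$. On bounded sets, $\eta_\tau\nabla h_\tau$ is bounded uniformly in $\tau$ and $a$. Fix an open ball $\mathcal B$ that contains the closed unit ball around $w-\eta_\tau\nabla h_\tau(w)$, for all $w\in W$, $\tau$ and $a$.

Every $w\in\operatorname{prox}_{\eta g}(z)$ satisfies

$$\|w-z\|^2\le\|w^0-z\|^2+2\eta\,(g(w^0)-\inf g).$$

So for bounded $z$ and $\eta\le1$, the minimization can be restricted to a fixed ball. By Assumption 3 and (F1), the proximal sets and $E_\tau$ are definable on bounded sets, jointly with $\tau$. So is the set of stable points. In this proof, let $P_\tau z$ be the lexicographically smallest proximal point, which is a definable choice.

**Step 2: generic anchors.** The map $H_\tau=N_\tau+\tau a$ does not depend on $a$. Call $z\in\mathcal B$ *regular* if the following hold:

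- near $z$, the proximal set is a singleton;
- $P_\tau$, $f\circ P_\tau$, $g\circ P_\tau$ and $H_\tau$ are $C^2$ near $z$;
- $DH_\tau(z)$ is invertible.

Proximal points are subgradients of the finite convex function

$$z\mapsto\sup_w\{\langle z,w\rangle-\tfrac12\|w\|^2-\eta_\tau g(w)\}.$$

They are therefore unique for almost every $z$. By (F2), the first two conditions fail only on a definable set of dimension below $d$, whose image under $H_\tau$ is null. By Sard's theorem, the remaining nonregular points also have null image.

Consider the definable set of pairs $(\tau,a)$ for which $\tau a=H_\tau(z)$ at some nonregular $z$. For each $\tau$ its section is null. By Fubini's theorem, for almost every $a$ the corresponding set of $\tau$ is null, and hence finite. Fix such an $a$. For all small $\tau$, every zero of $N_\tau$ in $\mathcal B$ is regular. We decrease $\tau_*$ finitely many times below.

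**Step 3: proof of (i).** Let $\bar w$ be $\tau$-stable. The inequality $E_\tau(\bar w)\ge\Phi_\tau(\bar w)$ reads

$$g(w)\ge g(\bar w)-\langle\nabla h_\tau(\bar w),w-\bar w\rangle-\frac{\|w-\bar w\|^2}{4\eta_\tau}\qquad\text{for all }w.\tag{S.1}$$

Lemma 5(i) gives the first bound in (5) for all $z$. In particular, $P_\tau\bar z=\bar w$ and $N_\tau(\bar z)=0$. Regular zeros are isolated, so there are finitely many stable points by (F1). By (F3), they form finitely many definable curves in $W$.

Put $\lambda=\lambda_\tau(\bar w)$ and $a=(a_x,a_y)$. Since $g$ does not depend on $x$, (S.1) gives

$$A^\top\lambda=\nabla f(\bar x)+\tau(\bar x-a_x).\tag{S.2}$$

It also shows that $B^\top\lambda-\tau(\bar y-a_y)$ is a Fréchet subgradient of $g$ at $\bar y$.

In case (a), subgradients of $g$ are bounded on bounded sets, so $K^\top\lambda$ is bounded. Also $\lambda\in\operatorname{Im}K$, because $c=Kw^0$. In case (b), $A^\top\lambda$ is bounded and $\lambda\in\operatorname{Im}A$. In both cases $\lambda$ is bounded uniformly in $\tau$. Now (F4), with a common denominator $p_*$, proves (i).

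**Step 4: proof of (ii).** Write $U_j(0)=(x^*,y^*,\lambda^*)$. Letting $\tau\to0$ in $K\bar w-c=-\tau\lambda$ and in (S.2) gives $Kw^*=c$ and $A^\top\lambda^*=\nabla f(x^*)$. We claim that, for some $r_0\ge1$,

$$g(y)\ge g(y^*)+\langle B^\top\lambda^*,y-y^*\rangle-\frac{r_0}4\|y-y^*\|^2\qquad\text{for all }y.\tag{S.3}$$

In case (a), this follows from the closedness of the convex subdifferential.

In case (b), let $w$ be feasible with $\|w-w^*\|<\sigma$. For small $\tau$, stability gives

$$F(w_j(\tau))\le\Phi_\tau(w_j(\tau))\le F(w)+\tfrac\tau2\|w-a\|^2.$$

Hence $F(w^*)\le F(w)$ by lower semicontinuity. Apply this with $y$ near $y^*$ and $x=x^*-A^\dagger B(y-y^*)$, which is feasible because $AA^\dagger B=B$. We obtain

$$g(y)-g(y^*)\ge f(x^*)-f(x)\ge\langle B^\top\lambda^*,y-y^*\rangle-\tfrac L2\|A^\dagger B\|^2\|y-y^*\|^2.$$

As $g$ is bounded below, a larger constant makes this valid for all $y$. This proves (S.3).

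For $r\ge r_0$, Lemma 5(i) with $\eta=1/r$ now gives

$$\|\operatorname{prox}_{g/r}(y+B^\top\lambda/r)-y^*\|\le4\|y-y^*\|+4\|B\|\|\lambda-\lambda^*\|.$$

The other two terms of $\operatorname{Res}_r$ are Lipschitz and vanish at $U_j(0)$. This proves (ii).

**Step 5: proof of (iii).** First fix $\tau$. Since $\bar z$ is regular, the derivative bounds in (5) hold for small $\nu$, and $\|z-\bar z\|\le C\|N_\tau(z)\|$ near $\bar z$. The $C^2$ function $\Phi_\tau\circ P_\tau$ has a local minimum at $\bar z$. It therefore exceeds $\Phi_\tau(\bar w)$ by $O(\|z-\bar z\|^2)$, which gives (6) for small $\nu$.

For $w$ near $\bar w$, put $z=w-\eta_\tau\nabla h_\tau(w)$ and $w^+=P_\tau z$. Then $\|N_\tau(z)\|\le9\ell_\tau\|w-w^+\|$, so

$$\|w-\bar w\|\le\|w-w^+\|+4\|z-\bar z\|\le C'\|w-w^+\|.$$

The descent inequality for this step and local minimality give

$$\Phi_\tau(w)-\Phi_\tau(\bar w)\ge\Phi_\tau(w)-\Phi_\tau(w^+)\ge3\ell_\tau\|w-w^+\|^2.$$

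Thus (7) holds for small $\nu$.

All these conditions persist when $\nu$ decreases. The supremum of the valid $\nu\le1$ is a positive definable function of $\tau$. By (F4), it exceeds $\tau^\alpha$ for some $\alpha>0$ and all small $\tau$. ∎

## Appendix B. Proof of Lemma 2

By (2), the values $\Phi_\tau(w^s)$ are nonincreasing. The iterates stay in $W$, so the values have a finite limit $\Phi_\infty$.

Let $Q$ be a ball with rational center and radius. Whenever $Q$ lies in the $\sigma$-ball around $w^s$, the point $w^s+\xi$ falls in $Q$ with a fixed positive conditional probability. By the conditional Borel–Cantelli lemma, almost surely every $Q$ for which this inclusion holds infinitely often is eventually hit.

Work on this event, and let $\bar w$ be a cluster point. Suppose $E_\tau(z)<\Phi_\infty$ for some $z$ with $\|z-\bar w\|<\sigma$. As an infimum of continuous functions, $E_\tau$ is upper semicontinuous. Hence $E_\tau<\Phi_\infty$ on a rational ball whose closure lies in the open $\sigma$-ball around $\bar w$. This ball is hit, and (2) then gives a value below $\Phi_\infty$, a contradiction.

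So $E_\tau\ge\Phi_\infty$ on the $\sigma$-ball around $\bar w$. Lower semicontinuity and (2) give

$$\Phi_\tau(\bar w)\le\Phi_\infty\le E_\tau(\bar w)\le\Phi_\tau(\bar w).$$

Every cluster point is therefore stable and has value $\Phi_\infty$. The lemma follows by compactness. ∎

## Appendix C. Proof of Lemma 3

Drop the subscript $\tau$. Within an epoch, put

$$\Delta_t=w_{t+1}-w_t,\qquad S_t=\sum_{s<t}\|\Delta_s\|^2,\qquad e_t=v_t-\nabla h(w_t).$$

Let $\mathbb E_t$ denote expectation given the past. Assumption 1 gives

$$\|e_t\|\le2\ell\|w_t-\tilde w\|,\qquad \mathbb E_t\|e_t\|^2\le\frac{\ell^2\|w_t-\tilde w\|^2}{m^2}\le\frac{\ell^2S_t}m.\tag{S.4}$$

The definition of the proximal step and the smoothness of $h$ imply

$$G(w_{t+1})\le G(w_t)-\langle e_t,\Delta_t\rangle-\tfrac72\ell\|\Delta_t\|^2\le G(w_t)+\frac{\|e_t\|^2}{2\ell}-3\ell\|\Delta_t\|^2.$$

Also $N(z_{t+1})=\nabla h(w_{t+1})-v_t-8\ell\Delta_t$, so

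$$\|N(z_{t+1})\|^2\le(9\ell\|\Delta_t\|+\|e_t\|)^2\le82(\ell^2\|\Delta_t\|^2+\|e_t\|^2).$$

Combining these two bounds,

$$G(w_{t+1})+\frac{\|N(z_{t+1})\|^2}{164\ell}\le G(w_t)+\frac{\|e_t\|^2}\ell-\frac52\ell\|\Delta_t\|^2.$$

Define the potential $\Psi_t=G(w_t)+2\ell(1-t/m)S_t$. It equals $G$ at both ends of an epoch, so it is well defined across epochs. In one step its second term increases by at most $2\ell\|\Delta_t\|^2-2\ell S_t/m$. With (S.4), this gives

$$\mathbb E_t\Big[\Psi_{t+1}+\frac{\|N(z_{t+1})\|^2}{164\ell}+\frac{\ell S_{t+1}}{2m}\Big]\le\Psi_t.\tag{S.5}$$

Now count steps across epochs, and let $t_*$ be the first time that $\|w_t-\bar w\|>\nu/8$. For $t<t_*$, both $w_t$ and the snapshot lie within $\nu/8$ of $\bar w$. By (S.4),

$$\|z_{t+1}-\bar z\|\le\frac98\cdot\frac\nu8+\frac\nu{16}\le\frac\nu4 .$$

Then $\|w_{t+1}-\bar w\|\le\nu$ by (5), so (6) and (7) apply at step $t+1$.

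Put $\gamma=1/(4(m+r))$, which is at most $\min\{\nu/(164\ell),1/(4m)\}$. By (S.5) and (6), the process $(1+\gamma)^{t\wedge t_*}\Psi_{t\wedge t_*}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $\nu^3/64$ with probability at least $1-64G(w_0)/\nu^3$.

On that event $t_*=\infty$, because (7) would give $\Psi_{t_*}>\nu^3/64$. Hence both $G(w_t)$ and $\|w_t-\bar w\|^2$ are at most $(1+\gamma)^{-t}$. Since $\ln(1+\gamma)\ge1/(5(m+r))$, this bound is at most $e^{-12k}$ at $t=60k(m+r)$. ∎

## Appendix D. Proof of Lemma 4

Let $M$ bound $\|V\|$ on $|\zeta|=1/2$, and let $\pi_0$ interpolate the exact values $V(\mu_i)$. Hermite's formula gives

$$V(\mu)-\pi_0(\mu)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\frac{V(\zeta)}{\zeta-\mu}\prod_{i=0}^k\frac{\mu-\mu_i}{\zeta-\mu_i}\,d\zeta .$$

For $\mu\in[0,\delta/2]$ we have $|\mu-\mu_i|\le\delta$, and every denominator in the integrand has modulus at least $7/16$. The error is therefore at most $M(16\delta/7)^k$.

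Write $\mu=\delta(1-(k+s)/(2k))$ with $s\in[0,k]$. Newton's backward formula shows that errors in the data are amplified by at most

$$\sum_{j=0}^k\binom{s+j-1}j2^j\le2^k\binom{2k}k\le8^k.$$

As $\sqrt\delta\le1/4$, the total error is at most

$$M(16\delta/7)^k+8^k\delta^{2k}\le\delta^{k/2}\big(M(4/7)^k+8^{-k}\big).$$

The last factor is at most $1$ for large $k$, independently of $\delta$. ∎

## Appendix E. Proof of Theorem 1

**A trial that never ends has the stated rate.** By the second test, its reports form a Cauchy sequence. The report of order $k$ lies within

$$\sum_{j\ge1}2^{1-2^jk}\le4^{1-k}$$

of the limit $u^*$. By the first test and Lemma 5(ii), $u^*$ is a KKT point.

One SVRG call costs $O(k(m+r)(m^2+n/m))=O(k(n+rn^{2/3}))$. Since $k$ doubles, all stages up to order $k$ cost $O(k^2(n+rn^{2/3}))$. Accuracy $\varepsilon$ is reached with $k=O(\log(1/\varepsilon))$. The search steps and the earlier trials add a finite cost that does not depend on $\varepsilon$.

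**Some trial never ends.** Fix $a$ as in Lemma 1, and fix a multiple $p$ of $p_*$ with $2^{-p}<\tau_*$. Then each

$$V_j(\mu)=U_j(\mu^{p/p_*})$$

is holomorphic on a neighborhood of $\{|\mu|\le1/2\}$. Let $r\to\infty$ through the trials that use this $p$.

All nodes $\tau_i$ of these trials lie in the fixed interval $I=[32^{-p},16^{-p}]$. On $I$, the quantities $\ell_\tau$ and $1/\nu$ are bounded and the curves $w_j$ are Lipschitz. In particular, $r\ge41\ell_\tau/\nu$ on $I$ for large $r$. The $O$ and $o$ terms below do not depend on $n$ or on the decomposition of $f$, since the search steps use only $f$ itself.

By Lemma 2, with probability $1-o(1)$ the search ends within $o(1)$ of some $w_j(16^{-p})$, in both position and value. Fix this $j$. Call an SVRG call *successful* if the conclusion of Lemma 3 holds for the curve $w_j$. The first call is successful with probability $1-o(1)$. We bound the failure probability of each later call, given that all previous calls were successful.

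The first call of a later stage starts with $G\le e^{-6k}$, at distance at most $e^{-3k}$ from its target. It fails with probability $O(e^{-6k})$.

Any other call starts at the output $w$ for $\tau=\tau_{i-1}$ and works with $\tau'=\tau_i$. Put $\bar w=w_j(\tau)$ and $\bar w'=w_j(\tau')$. Since $|\tau-\tau'|=O(1/k)$, both $\|\bar w-\bar w'\|$ and $\|w-\bar w'\|$ are $O(1/k)$. For large $r$, the start is thus within $\nu/8$ of $\bar w'$, and stability gives $\Phi_\tau(\bar w')\ge\Phi_\tau(\bar w)$. The quadratic $Q=h_{\tau'}-h_\tau$ has gradient $O(1/k)$ on bounded sets. Therefore

$$\Phi_{\tau'}(w)-\Phi_{\tau'}(\bar w')\le\Phi_\tau(w)-\Phi_\tau(\bar w)+Q(w)-Q(\bar w')\le e^{-12k}+O(k^{-2}).$$

By Lemma 3, this call fails with probability $O(k^{-2})$.

A stage has $k+1$ calls, and $k=r,2r,4r,\dots$. So these failure probabilities sum to $O(1/r)$. With probability $1-o(1)$, every call of the trial is successful.

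On this event, for large $r$, every stage has

$$\|u^{(i)}-V_j(\mu_i)\|\le(1+32^p\|K\|)e^{-6k}\le16^{-2k}.\tag{S.6}$$

Lemma 4 gives $\|\hat u-V_j(0)\|\le4^{-k}$. By Lemma 1(ii), $\operatorname{Res}_r(\hat u)\le C4^{-k}\le2^{1-k}$. Consecutive reports differ by at most $4^{-k}+4^{-k/2}\le2^{1-k}$. Both tests therefore pass at every stage.

We have shown that, given that it is reached, trial $r$ ends with probability $o(1)$ along this subsequence. This proves that $r_*$ is finite almost surely, together with the uniform tail statement. ∎

## Appendix F. Proof of Theorem 2

Consider a trial that never ends. Its $s$-th secant stage has $\delta=16^{-2^s}$ and costs $O(rnd)$. By the tests and Lemma 5(ii), the reports converge to a KKT point, and the error after that stage is at most $2\delta^2$. This gives the stated rate. It remains to show that such a trial exists.

**One secant step.** In the setting of Lemma 1(iii), suppose $e=\|z-\bar z\|\le\nu^6/(4d)$. By (5), $\|N_\tau(z)\|\le e/\nu$, so all difference points lie within $\nu$ of $\bar z$. Taylor's formula and (5) show that $N_\tau(z)=0$ only if $e=0$. Otherwise they give

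$$\|J-DN_\tau(z)\|\le\frac{\sqrt d\,e}{2\nu^2}\le\frac\nu2,\qquad \|J^{-1}\|\le\frac2\nu .$$

The new error satisfies

$$e^+\le\|J^{-1}\|\,\|J(z-\bar z)-N_\tau(z)\|\le\frac2\nu\Big(\frac{\sqrt d\,e^2}{2\nu^2}+\frac{e^2}{2\nu}\Big)\le\frac{2\sqrt d\,e^2}{\nu^3}\le e^{3/2}.\tag{S.7}$$

**Induction over stages.** Choose $a$ and $p$ as in Appendix E, and let $k=r$ be large. With probability $1-o(1)$, the first stage satisfies (S.6) and passes its test. We show that every later stage then satisfies

$$\max_i\|u^{(i)}-V_j(\mu_i)\|\le\delta^{2k}.\tag{S.8}$$

Suppose the previous stage, whose scale is $\sqrt\delta$, satisfies this bound at its own scale. The new nodes lie in $[0,\sqrt\delta/2]$. By Lemma 4, the predicted point has error at most $\delta^{k/4}$. So the initial $z$ has error at most $2\delta^{k/4}\le\delta^{k/5}$.

At the new nodes, $\tau_i\ge\delta^{2p}$ and $\nu\ge\delta^{2p\alpha}$. For large $k$, uniformly in $\delta\le1/256$, we have $\delta^{k/5}\le\nu^6/(4d)$. Since $(3/2)^6/5>9/4$, six applications of (S.7) reduce the error to at most $\delta^{9k/4}$. By (5),

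$$\|u^{(i)}-V_j(\mu_i)\|\le4(1+\|K\|\delta^{-2p})\,\delta^{9k/4}\le\delta^{2k},$$

again for large $k$ uniformly in $\delta$. This proves (S.8).

Lemma 4 now bounds the error of $\hat u$ by $\delta^{k/2}$. Its residual is at most $C\delta^{k/2}\le\delta$, and its distance from the previous report is at most $2\delta^{k/4}\le\delta$. Hence the trial never ends with probability $1-o(1)$, and $r_*$ is finite almost surely. ∎

## Appendix G. Proof of Theorem 3

We carve a thin random valley into a quadratic bowl, place a smaller bowl at its end, and repeat. In this appendix, $c$ and $C$ denote positive constants.

**Step 1: one valley.** Fix three functions on $\mathbb R$.

- $\chi(v)$ equals $1$ for $|v|\le\frac12$, equals $\cos^2(\pi(|v|-\frac12))$ for $\frac12\le|v|\le1$, and vanishes elsewhere. It satisfies $|\chi'|\ge1-\chi$ wherever $\chi\ge\frac14$.
- $D\ge0$ is smooth and supported in $[-0.2,0.9]$. It has $D'\le1.2$ everywhere, $D'\ge0$ on $(-\infty,0.8]$, and $D'=1.2$ on $[-0.1,0.8]$.
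- $\zeta$ is smooth with values in $[0,1]$. It equals $1$ on $(-\infty,0.7]$ and $0$ on $[0.8,\infty)$.

Let $M$ be a large integer, $\omega=M^{-3}$ and $s_l=\frac14+\frac l{4M}$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_M$ be independent and uniform on $[0,1/M]$.

Define $\phi=0$ to the left of $s_0$ and $\phi=\xi_M$ to the right of $s_M=\frac12$. On $[s_{l-1},s_l]$, let $\phi$ pass from $\xi_{l-1}$ to $\xi_l$ by a fixed, rescaled, smooth monotone step. Then $|\phi|\le1/M$, $|\phi'|\le C$ and $|\phi''|\le CM$.

For $q=(s,t)$, put $v=t-\phi(s)$ and $\varrho=t^2-v^2=2v\phi+\phi^2$, and define

$$\psi(q)=s^2+t^2-\chi(v/\omega)\,\big(D(s)+\zeta(s)\varrho\big).$$

The gradient of $\psi$ is $C\omega^{-2}$-Lipschitz. We have $\psi(q)=\|q\|^2$ outside the valley $\{|v|<\omega\}$, and also for $\|q\|\ge0.95$. The valley contains the open $\omega$-disc about the origin, so $\|\nabla\psi\|\ge2\omega$ outside the valley.

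Inside the valley we use the coordinates $(s,v)$, which change gradient norms by a bounded factor. There,

$$\partial_s\psi=2s-\chi D'+O(1/M),\qquad \partial_v\psi=2v+2\phi(1-\chi\zeta)-\omega^{-1}\chi'\,(D+\zeta\varrho).$$

If $s\ge0.7$, or if $s\ge\frac14$ and $\chi\le\frac14$, then $\partial_s\psi\ge0.1$.

At all other points of the valley, the last term of $\partial_v\psi$ has the sign of $v$ and dominates the middle term. Indeed, $\phi=\varrho=0$ for $s\le\frac14$. For $\frac14\le s\le0.7$ and $\chi\ge\frac14$, we have $\zeta=1$, $D+\varrho\ge0.4$ and $|\chi'|\ge1-\chi$. Hence $|\partial_v\psi|\ge2|v|$ at these points.

It remains to consider $|v|\le\omega/2$ and $s\le0.7$, where $\psi=s^2+v^2-D(s)$. There $\partial_s\psi\le-0.2$ for $s\le-0.1$, and $\partial_s\psi=2(s-0.6)$ for $s\ge-0.1$.

Let $e=(0.6,\xi_M)$. We have shown that $\|\nabla\psi\|\ge c\omega$ outside the disc of radius $\omega/2$ about $e$. On that disc, $\psi=\psi(e)+\|q-e\|^2$.

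Given $\beta\in(0,1)$, replace $\|q-e\|^2$ on this disc by $\kappa(\|q-e\|^2)$. Here $\kappa(\omega^2/4)=\omega^2/4$, and $\kappa'$ equals $\beta$ on $[0,\omega^2/16]$ and then rises linearly to $1$. The modified $\psi$ has these properties:

- it is bounded by $C$ on the unit disc, and its gradient is $C\omega^{-2}$-Lipschitz;
- on the disc of radius $\omega/4$ about $e$, it equals a constant plus $\beta\|q-e\|^2$;
- outside that disc, $\|\nabla\psi\|\ge c\beta\omega$.

**Step 2: nesting.** Choose $\iota>0$ with $(1+3\iota)(1+6\iota)\le2\theta$, and choose $R_0$ small. Set

$$M_j=\lceil R_j^{-\iota}\rceil,\qquad R_{j+1}=\frac{R_j}{4M_j^3},\qquad b_j=R_j^{6\iota},\qquad\beta_j=\frac{b_{j+1}}{b_j}.$$

Start with $f^{0}=b_0\|q\|^2$ and $e_0=0$. Suppose that $f^{j}$ equals a constant plus $b_j\|q-e_j\|^2$ on the closed disc $\mathbb D_j$ of radius $R_j$ about $e_j$. Obtain $f^{j+1}$ by replacing this quadratic term on $\mathbb D_j$ with

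$$b_jR_j^2\,\psi_j\big((q-e_j)/R_j\big),$$

where $\psi_j$ is an independent valley with parameters $M_j$ and $\beta_j$. Its innermost disc is $\mathbb D_{j+1}$, which lies within $0.7R_j$ of $e_j$.

Since $b_jM_j^6\le64$, the gradients of the $f^j$ have a common Lipschitz constant. The $f^j$ converge uniformly to a coercive function $f$ with Lipschitz gradient, and the discs shrink to a point $q^*$.

On $\mathbb D_j$ we have $|f-f(q^*)|\le C\sum_{i\ge j}b_iR_i^2\le CR_j^2$. On $\mathbb D_j\setminus\mathbb D_{j+1}$,

$$\|\nabla f\|\ge c\,b_{j+1}R_{j+1}\ge c\,R_j^{(1+3\iota)(1+6\iota)}\ge c\,R_j^{2\theta}.$$

Thus $q^*$ is the only stationary point of $f$, and $f$ has KL exponent $\theta$ there.

**Step 3: counting queries.** Condition on the algorithm's randomness and on the valleys before $j$. Work in the coordinates of valley $j$, with $M=M_j$.

Consider a simulated run of $M$ queries. Query $T$ is answered truthfully if its first coordinate satisfies $s\le s_T$, and is answered using $f^j$ otherwise. By induction, query $T$ depends only on $\xi_1,\dots,\xi_{T-1}$.

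If $s>s_T$, then $\phi(s)$ is a convex combination of at most two of $\xi_T,\dots,\xi_M$. Its conditional density is at most $2M$, so the query lies in the valley with probability at most $4M\omega$.

Hence, except with probability $4M^2\omega=4/M$, no such query lies in the valley. In that case the simulated run is the true run, and none of the first $M_j$ queries lies in $\mathbb D_{j+1}$. Since $\sum_j1/M_j<\infty$, almost surely this holds for all large $j$.

For large $T$, choose $j$ with $M_{j-1}<T\le M_j$. The point $q^*$ lies within $0.7R_{j+1}$ of $e_{j+1}$, so

$$\|q_T-q^*\|\ge0.3R_{j+1}\ge c\,R_{j-1}^{(1+3\iota)^2}\ge c\,T^{-(1+3\iota)^2/\iota}.$$

This holds almost surely over the random function and the algorithm together. By Fubini's theorem, it holds almost surely over the algorithm for some fixed $f$. Taking $C_\theta=1+(1+3\iota)^2/\iota$ completes the proof. ∎
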